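# A Short Convergence Proof for pFedSAM via One Drift Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

pFedSAM is a federated learning method that alternates SGD on personal parameters with sharpness-aware steps on shared parameters. Its non-convex convergence proof follows that of FedAlt: it simulates the clients that were not sampled, unrolls drift recursions, and transfers the result back to the real iterates. We give a self-contained proof that needs none of these steps. It uses one lemma, proved by the triangle inequality, and one application of smoothness for each parameter block. The printed theorem needs a correction, since it omits absolute constants and is false for a fixed perturbation radius $\rho>0$. Under the original assumptions, we prove the claimed rate with explicit constants and an additional term of order $L_\phi\rho^2$. Two quadratic examples show that both changes are necessary.

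## 1 Introduction

In personalized federated learning, each client keeps part of its model private and a server averages the rest. The pFedSAM paper [pFedSAM] trains the shared part by sharpness-aware minimization (SAM) in order to resist backdoor attacks. Its main theorem claims an $\mathcal O(T^{-1/2})$ stationarity rate over $T$ rounds, allowing non-convex losses, heterogeneous clients, local steps and partial participation.

The main difficulty is a dependence between the two updates. The sampled clients first change their personal parameters, and this changes the gradient with respect to the shared parameters. The same clients then compute the shared update, so gradient and update are correlated. Pillutla et al. (2022) handle this by *virtual full participation*, an auxiliary process in which every client trains. The pFedSAM proof builds on their argument. It states nine lemmas, three of them imported from that work, and invokes a fourth imported result to return to the real iterates.

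In this paper, we bound the correlation directly. It is the inner product of two small vectors: the gradient shift caused by the personal update, and the client sampling error. Cauchy–Schwarz already gives the required dependence on every parameter. Our contributions are the following.

- We prove the convergence bound using only the iterates that the algorithm computes. No external convergence lemma is used.
- We control both local loops, the SAM perturbation and the coupling between the blocks with one short induction.
- We show that the printed theorem cannot hold literally. Our corrected bound holds for every radius. It gives the printed bound, up to absolute constants, whenever $L_\phi\rho^2$ is at most of the order of that bound.

## 2 Background and Related Works

### 2.1 Personalized Federated Learning

There are $N$ clients, with shared parameters $\phi$ and personal parameters $H=(h_1,\dots,h_N)$. The objective is
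$$F(\phi,H)=\frac1N\sum_{i=1}^N F_i(\phi,h_i).$$

The closest earlier work is the analysis of FedAlt by Pillutla et al. (2022). FedAlt is pFedSAM with $\rho=0$, and both the assumptions and the form of the rate below originate there.

Chen et al. (2023) obtain sharper rates for a different algorithm, which updates the two blocks simultaneously and has additional outer step sizes. Their proof uses virtual sequences and six supporting lemmas. Like them, we compare local gradients with the gradients at the start of the round. The correlation described above does not arise for simultaneous updates.

Several of our ingredients are standard: descent and telescoping (Ghadimi & Lan, 2013), splitting an update into bias and noise (Ajalloeian & Stich, 2020), and the final step-size tuning (Karimireddy et al., 2020). Our lemma is a mean-square version of the classical argument that an Euler polygon stays in a ball for a short time.

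### 2.2 Convergence of Sharpness-Aware Minimization

SAM is due to Foret et al. (2021). Si & Yun (2023) showed that a constant radius leaves an unavoidable error of order $\rho^2$, and our first example is a federated instance of their phenomenon. Federated analyses commonly shrink the radius. Qu et al. (2022) take $\rho=\mathcal O(T^{-1/2})$, as do Shi et al. (2023) for decentralized partial personalization. Yuan et al. (2026) retain the residual term in a setting with full participation and no personal parameters. As in their analysis, we use only the norm of the perturbation.

## 3 pFedSAM and Its Convergence Guarantee

### 3.1 pFedSAM Algorithm

In round $t$, the server draws a uniformly random set $\mathcal S^t$ of $m=rN$ clients, independently of the past. Each selected client starts from $h_i^{t,0}=h_i^t$ and runs
$$h_i^{t,s+1}=h_i^{t,s}-\eta_h\widetilde\nabla_hF_i(\phi^t,h_i^{t,s}),\qquad 0\le s<\tau_h.$$
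It then sets $h_i^{t+1}=h_i^{t,\tau_h}$ and $\phi_i^{t,0}=\phi^t$, and runs
$$\phi_i^{t,s+1}=\phi_i^{t,s}-\eta_\phi\widetilde\nabla_\phi F_i(\phi_i^{t,s}+\epsilon_i^{t,s},h_i^{t+1}),\qquad 0\le s<\tau_\phi.$$
Here $\epsilon_i^{t,s}$ is a stochastic $\phi$-gradient at $(\phi_i^{t,s},h_i^{t+1})$ rescaled to length $\rho$, or zero if that gradient vanishes. The server sets $\phi^{t+1}=\frac1m\sum_{i\in\mathcal S^t}\phi_i^{t,\tau_\phi}$. Unselected clients keep their personal parameters.

### 3.2 Convergence Properties

We use the three assumptions of [pFedSAM], with its notational misprints corrected.

**Assumption 1** (Smoothness). *Every $F_i$ is continuously differentiable. The gradient $\nabla_\phi F_i$ has Lipschitz constants $L_\phi>0$ in $\phi$ and $L_{\phi h}$ in $h_i$. The gradient $\nabla_hF_i$ has Lipschitz constants $L_h>0$ in $h_i$ and $L_{h\phi}$ in $\phi$. Put $\chi=\max\{L_{\phi h},L_{h\phi}\}/\sqrt{L_\phi L_h}$.*

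**Assumption 2** (Bounded Variance). *At any query point, $\widetilde\nabla_\phi F_i$ and $\widetilde\nabla_hF_i$ are unbiased, with variances at most $\sigma_\phi^2$ and $\sigma_h^2$.*

We take each query to use a fresh independent sample. This gives unbiasedness at the perturbed point, which the original proof also uses. Remark 1 treats SAM with a reused minibatch.

**Assumption 3** (Partial Gradient Diversity). *At every $(\phi,H)$,*
$$\frac1N\sum_{i=1}^N\|\nabla_\phi F_i(\phi,h_i)-\nabla_\phi F(\phi,H)\|^2\le\delta^2.$$

Let $\Delta F_0=F(\phi^0,H^0)-\inf F<\infty$. We assume $\Delta F_0>0$, since otherwise the initial point is stationary and zero step sizes suffice. Define
$$\Delta_\phi^t=\|\nabla_\phi F(\phi^t,H^t)\|^2,\qquad \Delta_h^t=\frac1N\sum_{i=1}^N\|\nabla_hF_i(\phi^t,h_i^t)\|^2,$$
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\Big(\frac{\mathbb E\Delta_\phi^t}{L_\phi}+\frac{r\,\mathbb E\Delta_h^t}{L_h}\Big),$$
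and
$$\Omega_1^2=\frac{\sigma_h^2}{L_h}\big(r+\chi^2(1-r)\big)+\frac{\sigma_\phi^2+(1-r)\delta^2}{L_\phi},\qquad \Omega_2^2=\frac{\chi^2\sigma_h^2}{L_h}+\frac{\sigma_\phi^2+\delta^2}{L_\phi},$$
$$\lambda=1+r(1-r)\chi^2,\qquad K=16\big(\lambda+\chi/\sqrt r\big).$$

**Theorem 1** (Convergence of pFedSAM). *Let Assumptions 1–3 hold, with any $\rho\ge0$ and $T,\tau_\phi,\tau_h\ge1$. Take $\eta_\phi=\alpha/(L_\phi\tau_\phi)$ and $\eta_h=\alpha/(L_h\tau_h)$, where*
$$\frac1\alpha=K+3\Big(\frac{T\Omega_1^2}{\Delta F_0}\Big)^{1/2}+6\Big(\frac{T\Omega_2^2}{\Delta F_0}\Big)^{1/3}.\tag{1}$$
*Then*
$$\mathcal E_T\le24\,\frac{(\Delta F_0\,\Omega_1^2)^{1/2}}{\sqrt T}+38\,\frac{(\Delta F_0^2\,\Omega_2^2)^{1/3}}{T^{2/3}}+\frac{4K\Delta F_0}{T}+60L_\phi\rho^2.\tag{2}$$

The complete proof is in Appendix A. Our $\Omega_1^2$ is the one in [pFedSAM]. Our $\Omega_2^2$ drops its summand $\rho^2/\tau_\phi$, and our $\mathcal O(1/T)$ term is explicit. In two respects, (2) is weaker than the printed statement, and Section 4 shows that it has to be.

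**The radius.** The printed bound has no term $L_\phi\rho^2$. The last display of its proof, however, contains $2\eta_\phi\tau_\phi L_\phi^2\rho^2$. Solving that display for $\mathcal E_T$ turns this into $64L_\phi\rho^2$, which is missing from the statement. For the usual choice $\rho=\mathcal O(T^{-1/2})$, our last term is $\mathcal O(1/T)$ and (2) has the printed form. The same is true of radii with $L_\phi\rho^2\le(\Delta F_0\Omega_1^2/T)^{1/2}$, for which the first term absorbs the last.

**Constants and tuning.** The printed bound shows no numerical factors, whereas the FedAlt theorem that it adapts explicitly suppresses them. Its list of parameters determining $\alpha$ also omits $\Delta F_0$ and $\delta$.

## 4 Examples

Both examples use exact gradients and the scalar losses
$$F_i(\phi,h_i)=\tfrac12(\phi+c_i)^2+\tfrac12h_i^2,\qquad h_i^0=0.$$
Assumptions 1–3 hold with $L_\phi=L_h=1$, $\chi=\sigma_\phi=\sigma_h=0$, and $\delta^2$ equal to the variance of the $c_i$. The personal parameters stay at zero. Neither example is used in the proof of Theorem 1.

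**The radius term is necessary.** Fix $\rho>0$. Take $N=3$, $r=1$, $\tau_\phi=1$, $\phi^0=0$ and $c=(\rho,\rho,-3\rho)$. The gradients at the three perturbed points are $2\rho$, $2\rho$ and $-4\rho$. They sum to zero, so the server never moves. But $\nabla_\phi F=-\rho/3$ at this point, and hence
$$\mathcal E_T=L_\phi\rho^2/9\qquad\text{for every }T\text{ and every }\alpha.$$
The printed bound tends to zero, so it fails for every choice of learning rate. The last term of (2) has the correct order.

**The constants and tuning are necessary.** Take $N=2$, $r=\frac12$, $\tau_\phi=1$, $\rho=0$, $\phi^0\ne0$ and $c=(\delta,-\delta)$ with $\delta>0$. Then $\Omega_1^2=\delta^2/2$, and $y_t=\mathbb E(\phi^t)^2=\mathbb E\Delta_\phi^t$ satisfies
$$y_0=2\Delta F_0,\qquad y_{t+1}=(1-\alpha)^2y_t+\alpha^2\delta^2.$$
Suppose $\alpha=\alpha(T)\ge0$ makes $\mathcal E_T\to0$. Since $y_t\ge\alpha^2\delta^2$ for $t\ge1$, we have $\alpha\to0$. For large $T$ we then have $y_t\ge(1-\alpha)^{2T}y_0$ for all $t\le T$, which forces $\alpha T\to\infty$. Thus $y_T\le(1-\alpha)^{2T}y_0+\alpha\delta^2\to0$. Summing the recursion gives $\alpha(2-\alpha)T\mathcal E_T=y_0-y_T+T\alpha^2\delta^2$, so
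$$\mathcal E_T=(1+o(1))\Big(\frac{\Delta F_0}{\alpha T}+\alpha\Omega_1^2\Big)\ge(2+o(1))\Big(\frac{\Delta F_0\Omega_1^2}{T}\Big)^{1/2}.$$
The leading constant therefore cannot be $1$. Attaining any absolute constant requires $\alpha$ to be of order $(\Delta F_0/(T\delta^2))^{1/2}$, which depends on both $\Delta F_0$ and $\delta$.

## 5 Conclusion

The convergence of pFedSAM follows from one drift estimate and a direct bound on the correlation between its two updates. Virtual iterates, unrolled recursions and the variance formula for sampling without replacement are all unnecessary. The resulting bound has the claimed dependence on noise, heterogeneity and participation, together with the radius term that any valid bound must contain.

## A Convergence Analysis

### A.1 Notation

Change variables to $\sqrt{L_\phi}\,\phi$ and $\sqrt{L_h}\,h_i$. The algorithm keeps its form, with step sizes $\alpha/\tau_\phi$ and $\alpha/\tau_h$ and radius $\sqrt{L_\phi}\,\rho$. Both (1) and (2) are invariant under this change. We may therefore assume that $L_\phi=L_h=1$ and that the cross Lipschitz constants are at most $\chi$.

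Fix a round $t$ and let $\mathbb E_t$ condition on its past. We drop the index $t$ and mark the next iterate with $+$. For a family of random vectors $z=(z_i)_{i\in\mathcal S}$, put
$$|z|=\Big(\mathbb E_t\frac1m\sum_{i\in\mathcal S}\|z_i\|^2\Big)^{1/2}.$$
This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply. A single random vector is treated as a constant family. For vectors in the shared space, the mean $\bar z=\frac1m\sum_{i\in\mathcal S}z_i$ satisfies $|\bar z|\le|z|$ by Jensen's inequality. If $z_1,\dots,z_N$ are fixed before the round, then $|z|^2=\frac1N\sum_{i=1}^N\|z_i\|^2$.

### A.2 The Drift Lemma

**Lemma 1** (Local drift). *Let $0<\alpha\le\frac12$ and $\kappa,\sigma\ge0$. Suppose that, for $0\le s<\tau$,*
$$x^{s+1}=x^s-\frac\alpha\tau(p+b^s+\xi^s),\qquad |b^s|\le|x^s-x^0|+\kappa,\qquad|\xi^s|\le\sigma.$$
*Let $b$ and $\xi$ be the averages of $b^s$ and $\xi^s$ over $s$, and put $R=2\kappa+2\alpha(|p|+\sigma)$. Then*
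$$x^\tau-x^0=-\alpha(p+b+\xi),\qquad|x^\tau-x^0|\le R,\qquad|b|\le R,\qquad|\xi|\le\sigma.$$

*Proof.* It suffices to show $|x^s-x^0|+\kappa\le R$ for $0\le s\le\tau$. If this holds for all $j<s$, then $|b^j|\le R$ for those $j$. The triangle inequality gives
$$|x^s-x^0|+\kappa\le\alpha(|p|+R+\sigma)+\kappa=\tfrac12R+\alpha R\le R.\qquad\square$$

### A.3 Detailed Proof of Theorem 1

Denote the gradients at the start of the round by
$$p_i=\nabla_hF_i(\phi,h_i),\qquad q_i=\nabla_\phi F_i(\phi,h_i),\qquad g=\nabla_\phi F(\phi,H).$$
Put $P=|p|$ and $G=\|g\|$, so that $P^2=\Delta_h^t$ and $G^2=\Delta_\phi^t$. Assumption 3 gives $|q|\le G+\delta$. By (1), $\alpha\le1/K\le1/16$.

**Step 1: The personal update.** Apply Lemma 1 to the personal loop, with $\xi^s$ the gradient noise, $b_i^s=\nabla_hF_i(\phi,h_i^s)-p_i$ and $\kappa=0$. It gives $h^+-h=-\alpha(p+b+\xi)$, where $|h^+-h|$ and $|b|$ are at most
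$$A:=2\alpha(P+\sigma_h).$$
Only the selected fraction $r$ of the clients moves, and $\xi$ has mean zero given $\mathcal S$. Smoothness and $\alpha P\le A/2$ therefore give
$$\mathbb E_tF(\phi,H^+)-F(\phi,H)\le r\big(-\alpha P^2+\alpha PA+\tfrac12A^2\big)\le-\alpha rP^2+rA^2.\tag{3}$$

**Step 2: The shared update.** Now let $\xi^s$ be the gradient noise of the shared loop, and let $b_i^s=\nabla_\phi F_i(\phi_i^s+\epsilon_i^s,h_i^+)-q_i$. By Assumption 1, Lemma 1 applies with $q$ in place of $p$ and $\kappa=\rho+\chi A$. Averaging over $\mathcal S$ gives
$$\phi^+-\phi=-\alpha(g+w+\bar b+\bar\xi),\qquad|\bar b|\le B:=2\rho+2\chi A+2\alpha(G+\delta+\sigma_\phi),$$
where $|\bar\xi|\le\sigma_\phi$ and $w=\bar q-g$ is the sampling error. Let $a=\nabla_\phi F(\phi,H^+)-g$ be the gradient shift caused by Step 1. We claim that
$$|a|\le r\chi A\le B/2,\qquad|w|\le2(1-r)\delta.\tag{4}$$

The first bound follows from $a=\frac rm\sum_{i\in\mathcal S}\big(\nabla_\phi F_i(\phi,h_i^+)-q_i\big)$. For the second, $w=0$ if $r=1$. Otherwise, let $w'$ be the mean of $q_i-g$ over the unselected clients. Both $\mathcal S$ and its complement are uniformly random, so $|w|,|w'|\le\delta$ by Jensen's inequality and Assumption 3. Since $rw+(1-r)w'=0$, we have $w=(1-r)(w-w')$, which proves (4).

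We have $\mathbb E_tw=0$, and $\bar\xi$ has mean zero given $\mathcal S$ and $H^+$. Expanding $\|g+a+\bar b\|^2\ge0$ also gives
$$-\langle g+a,g+\bar b\rangle\le\tfrac12\big(\|a\|^2+\|\bar b\|^2-G^2\big).$$
Smoothness of $F(\cdot,H^+)$ now yields
$$\begin{aligned}
&\mathbb E_t\big[F(\phi^+,H^+)-F(\phi,H^+)\big]\\
&\quad\le-\alpha\,\mathbb E_t\langle g+a,g+\bar b\rangle-\alpha\,\mathbb E_t\langle a,w\rangle+\tfrac12\alpha^2|g+w+\bar b+\bar\xi|^2\\
&\quad\le-\tfrac12\alpha G^2+\tfrac58\alpha B^2+\alpha|a|\,|w|+2\alpha^2\big(G^2+|w|^2+B^2+\sigma_\phi^2\big)\\
&\quad\le-\tfrac38\alpha G^2+\tfrac34\alpha B^2+r^2(1-r)\chi^2A^2+\alpha^2\big(2\sigma_\phi^2+9(1-r)\delta^2\big).
\end{aligned}\tag{5}$$
The last line uses $2\alpha^2\le\alpha/8$ and two consequences of (4):
$$\alpha|a|\,|w|\le(1-r)\big(r^2\chi^2A^2+\alpha^2\delta^2\big),\qquad|w|^2\le4(1-r)\delta^2.$$

**Step 3: Summation.** Add (3) and (5). Their $A^2$ terms sum to $r\lambda A^2$, and $r\lambda\le r+\chi^2(1-r)$. Substituting
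$$A^2\le8\alpha^2(P^2+\sigma_h^2),\qquad B^2\le20\big(\rho^2+\chi^2A^2+\alpha^2(G^2+\delta^2+\sigma_\phi^2)\big)$$
gives
$$\begin{aligned}
\mathbb E_tF(\phi^+,H^+)-F(\phi,H)\le{}&-\alpha\Big[\frac38-15\alpha^2\Big]G^2-\alpha\Big[1-8\alpha\lambda-\frac{120\alpha^2\chi^2}{r}\Big]rP^2\\
&+9\alpha^2\Omega_1^2+120\alpha^3\Omega_2^2+15\alpha\rho^2.
\end{aligned}$$
Both brackets are at least $\frac14$. For the first, use $\alpha\le\frac1{16}$. For the second, $\alpha\chi/\sqrt r\le\frac1{16}$ implies
$$8\alpha\lambda+120\alpha^2\chi^2/r\le8\alpha\big(\lambda+\chi/\sqrt r\big)\le\tfrac12.$$

Take expectations, sum over $t<T$ and divide by $\alpha T/4$:
$$\mathcal E_T\le\frac{4\Delta F_0}{\alpha T}+36\alpha\Omega_1^2+480\alpha^2\Omega_2^2+60\rho^2.$$
Write $U=(\Delta F_0\Omega_1^2/T)^{1/2}$ and $V=(\Delta F_0^2\Omega_2^2/T^2)^{1/3}$. By (1), the first term equals $4K\Delta F_0/T+12U+24V$, the second is at most $12U$, and the third is at most $\frac{480}{36}V\le14V$. This proves (2). $\square$

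**Remark 1** (Reused minibatches). Suppose that the two gradients in a SAM step use the same minibatch, and that every minibatch gradient is $L_\phi$-Lipschitz in $\phi$. In Step 2, let $\xi_i^s$ be the noise at the unperturbed point, and let $b_i^s$ be the update direction minus $q_i+\xi_i^s$. In the normalized variables, the perturbation changes the minibatch gradient by at most $\rho$. Lemma 1 thus applies with the same $\kappa$, and Theorem 1 holds unchanged.
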